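# Layerwise Equivariance Does Not Require Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a network that is equivariant as a function can be made equivariant layer by layer, with no assumption on its weights. For compact connected groups we prove an architecture-agnostic result: replacing the input of every transcendental unit by its group average leaves the function unchanged. This holds with attention, gating, skip connections and normalization, at any depth.

For GELU transformers without normalization, we obtain an equivalent transformer of the same depth and polynomial size whose layers are all equivariant. This is possible for compact connected groups at every context length, and for arbitrary groups once the context length is at least $4L+8$, where $L$ is the depth. Some condition of this kind is necessary: at any fixed context length of two or more, layerwise equivariance under finite groups can cost exponential size. As an application, an exactly rotation-invariant transformer of this class cannot distinguish a point cloud from its mirror image.

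## 1. Introduction

There are two common ways to obtain a network that respects a symmetry. One composes equivariant layers. The other trains an unconstrained model, nowadays usually a transformer, until it has learned the symmetry. A basic question is whether the second route can reach equivariant functions that the first cannot represent at a comparable size.

Shahverdi et al. (2026) showed that it cannot when the parameters are weakly *identifiable*. They left deep softmax attention and skip connections open. For such architectures, identifiability can actually fail. Residual blocks can commute, gated units can simulate arbitrary arithmetic circuits, and attention matrices of a fixed size satisfy polynomial identities. Identifiability of generic parameters does not settle the question either, since equivariant parameters are not generic.

In this work, we prove results that hold for all weights. Our contributions are:

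- We show that every smooth network that is equivariant under a compact connected group equals its *averaged network*, in which all attention matrices and gates are invariant.
- We show that equivariant transformers can be made layerwise equivariant with polynomial overhead, if the group is compact and connected or if the context is long compared with the depth.
- We show that the overhead can be exponential when neither condition holds.
- We derive consequences for rotations of point clouds and for positional encodings.

## 2. Related Work

**Layerwise equivariance.** The closest work is Shahverdi et al. (2026), from which we take the question and the idea that a uniqueness statement transports a group action to the latent spaces. Earlier results concern mainly shallow ReLU networks (Agrawal & Ostrowski, 2022; Bökman & Kahl, 2023; Chen et al., 2025). Ông & Bökman (2026a,b) analyze the equivariance of a single attention layer, and looped self-attention is studied in arXiv:2612.43344. Santos-Escriche et al. (2026) observe approximately invariant attention maps in trained transformers. Theorem 4.1 is an exact counterpart of this observation.

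**Identifiability.** Results are available for linear attention (Henry et al., 2024), single softmax layers (Tran et al., 2026), deep normalized attention with generic weights (Konda, 2026a), LLaMA-style decoders (Konda, 2026b), and polynomial MLPs (Kohn et al., 2026). We are not aware of a layerwise equivariance theorem that covers all weights of the deep models considered here.

**Methods.** Lemma A.1 is a statement of Ax–Schanuel type. We prove it by the method of differential forms of Ax (1971); see also Blázquez-Sanz et al. (2021). Path expansions of attention appear in Dong et al. (2021) and Elhage et al. (2021). Lifting features to functions on a group is standard (Cohen & Welling, 2016). Our lower bound uses the principle that small equivariant models cannot separate certain groups from an index-two overgroup, as in Maron et al. (2019) and Dawar & Wilsenach (2021).

## 3. Formalism

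### 3.1 Smooth Networks and Their Averages

Let $\Phi$ be the Gaussian distribution function. We write $\sigma(t)=t\Phi(t)$ for GELU and $\sigma_0(t)=\sigma(t)-t/2$ for its even part.

A *Nash function* is a real-analytic semialgebraic function. Nash functions are closed under composition. They include affine maps, products, and the coordinates of LayerNorm and RMSNorm with $\varepsilon>0$.

**Definition 3.1.** A *smooth network* on $\mathbb R^D$ is a finite sequence of nodes, some of which are marked as outputs. Each node is one of the following:

- an input coordinate;
- an *algebraic node*, which applies a Nash function $\mathbb R^k\to\mathbb R$ to earlier nodes;
- a *gate*, which applies $\exp$, $\sigma_0$ or a coordinate of the softmax to earlier nodes, called its *arguments*.

This class contains networks with Tanh, Sigmoid, GELU, SiLU and SwiGLU units, LSTMs, and normalized transformers with masks and rotary positions.

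**Definition 3.2.** Let a compact group $G$ act linearly and continuously on $\mathbb R^D$, and put $\langle a\rangle(x)=\int_G a(g\cdot x)\,dg$. The *averaged network* is evaluated node by node like the original one, except that each gate receives $\langle a\rangle$ in place of each of its arguments $a$.

All gates of the averaged network are $G$-invariant by construction.

### 3.2 Transformers

For a sequence of $n$ tokens $H\in\mathbb R^{n\times d}$, let $\hat H$ be $H$ with a column of ones appended.

**Definition 3.3.** A *transformer* of depth $L$ and widths $d_0,\dots,d_L$ is a composition of $L$ layers $\mathbb R^{n\times d_{\ell-1}}\to\mathbb R^{n\times d_\ell}$ of the form
$$
H\mapsto \hat HW_S+\sum_\nu \operatorname{smax}\big(\hat HW_A^\nu\hat H^\top\big)\hat HW_V^\nu+\sigma(\hat HW_1)W_2 ,\tag{1}
$$
with the softmax taken row-wise. The index $\nu$ runs over the *heads*, and the columns of $W_1$ index the *neurons*.

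All matrices are arbitrary. Thus (1) includes residual attention blocks, residual MLP blocks and pure attention layers, and it absorbs tokenwise affine embeddings and readouts. In this paper, "transformer" always refers to Definition 3.3, which has no normalization.

### 3.3 Equivariant Transformers

Let a group $G$ act affinely on $\mathbb R^{d_0}$ and $\mathbb R^{d_L}$, and tokenwise on sequences.

**Definition 3.4.** A transformer $F$ is *equivariant on $n$ tokens* if $F(g\cdot X)=g\cdot F(X)$ for all $g\in G$ and $X\in\mathbb R^{n\times d_0}$. It is *layerwise equivariant* if $G$ acts affinely on the hidden spaces $\mathbb R^{d_\ell}$ so that each layer is equivariant on any number of tokens.

## 4. Main Results

**Theorem 4.1.** *Let a compact connected group $G$ act linearly and continuously on the input and output spaces of a smooth network. If the network is equivariant, then its averaged network computes the same function.*

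Without normalization, this yields equivariant layers. Assign degree $1$ to input coordinates and degree $0$ to gates. Take maxima of degrees at affine nodes and sums at products. Let $\mathcal M_\delta$ be the space of functions on $G$ that are polynomials of degree at most $\delta$ in the matrix entries of the input representation. Under right translation, it is a finite-dimensional representation.

**Corollary 4.2.** *Suppose in addition that all algebraic nodes are affine maps or products. Then, up to equivariant linear input and output maps, the function is computed by a network with the same graph in which:*

- *each node of degree $\delta$ takes values in $\mathcal M_\delta$;*
- *algebraic nodes are equivariant affine or bilinear maps;*
- *gates are applied to invariant linear functionals.*

These are the ingredients of gated tensor-product networks (Thomas et al., 2018; Weiler et al., 2018). Every exactly equivariant network covered by the corollary can therefore be rewritten in that design. For transformers, we can stay within the class and treat arbitrary groups.

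**Theorem 4.3.** *Let $F$ be a transformer of depth $L$ that is $G$-equivariant on $n$ tokens. In each of the following cases, a layerwise equivariant transformer $F'$ of depth $L$ agrees with $F$ on $n$ tokens.*

*(a) $G$ is compact and connected and acts linearly and continuously, and $n$ is arbitrary. Then $F'$ has the same numbers of heads and neurons in each layer, and the hidden widths are multiplied by $\dim\mathcal M_1\le d_0^2+1$.*

*(b) $G$ is arbitrary and $n\ge 4L+8$. Let $F$ have $h$ heads and $m$ neurons in total, and let $r$ be the sum of the ranks of its value matrices. Then $F'$ has at most $h$ heads per layer, at most $m$ neurons in total, and hidden widths at most $d_0+m+r$. As functions of the input, its attention matrices and pre-activations form subsets of those of $F$. The group permutes these subsets, the latter up to sign.*

The bounds in (b) do not involve the order of $G$. Our last result shows that the condition on $n$ cannot be removed.

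**Theorem 4.4.** *For every $n\ge2$ there is a constant $C_n$ with the following property. For every $M\ge16$, there are a finite group $G$ and a transformer $F$ without neurons such that:*

- *$F$ is $G$-invariant on $n$ tokens;*
- *its depth, widths and numbers of heads per layer are at most $C_nM$;*
- *every layerwise equivariant transformer of any depth that agrees with $F$ on $n$ tokens has a layer whose width, number of heads or number of neurons is at least $2^{M/6-3}$.*

Theorem 4.1, Corollary 4.2 and Theorem 4.3(a) are proved in Appendices A and B. Theorem 4.3(b) is proved in Appendices C and D, and Theorem 4.4 in Appendix E.

**Remark 4.5.** Theorem 4.1 fails for finite groups, as the swap-invariant function $\sigma_0(x)+\sigma_0(y)$ shows. It also fails for piecewise linear gates. The network $|x|\cdot|x|+|y|\cdot|y|$ is rotation-invariant, and its averaged network is zero.

## 5. Examples

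### 5.1 Point Clouds

Let $G=\mathrm{SO}(3)$, and let each input token consist of scalars and vectors in $\mathbb R^3$. Then $\mathcal M_1$ is the sum of one scalar and three vector representations, so Theorem 4.3(a) multiplies widths by ten. It also limits what can be computed.

**Corollary 5.1.** *Let a transformer be $\mathrm{SO}(3)$-equivariant on $n$ tokens, for some $n$. Then its output has only scalar and vector components, and it is $\mathrm O(3)$-equivariant for the standard action on these. In particular, a rotation-invariant transformer is reflection-invariant.*

*Proof.* In the network constructed in Appendix B, all hidden spaces are sums of scalars and vectors. All affine maps are equivariant, and all scores and pre-activations are invariant. The first claim follows from Schur's lemma applied to the readout.

Let $-\mathrm{Id}$ act by $+1$ on scalars and by $-1$ on vectors. By Schur's lemma again, it commutes with all the affine maps and preserves the scores and pre-activations. ∎

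Thus no choice of depth, width or weights gives an exactly invariant transformer that separates mirror-image molecules, or an exactly equivariant one that outputs a cross product. Gated MLPs remove this obstruction, since $\sigma(a)b-\sigma(-a)b=ab$.

### 5.2 Vision Transformers

Image symmetries permute patches as well as transforming them. Let a finite group act on inputs and outputs by $g*X=\pi_g(g\cdot X)$, where $g\mapsto\pi_g$ is a permutation action on tokens and the tokenwise actions are linear. Let $F(X)=T(X+\Pi)$, where $T$ is a transformer of depth $L$ and $\Pi\in\mathbb R^{n\times d_0}$ is a positional encoding.

**Corollary 5.2.** *If $F$ is equivariant and $n\ge4L+8$, then $F(X)=T'(X+\Pi')$, where $\Pi'$ is fixed by $G$ and $T'$ is layerwise equivariant with the bounds of Theorem 4.3(b).*

*Proof.* Absorb the token mean of $\Pi$ into $T$, so that $\Pi$ has mean zero. Since $T$ commutes with token permutations, equivariance gives
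$$T(g\cdot Y+\pi\delta_g)=g\cdot T(Y),\qquad \delta_g=\pi_g^{-1}\Pi-g\cdot\Pi,$$
for all $Y$ and all $\pi\in S_n$. Hence $\delta_g-\pi\delta_g$ is a period of $T$.

The real field with $\exp$ and $\Phi$ is o-minimal (Wilkie, 1999). So the periods of $T$, being a definable subgroup, form a linear space. Averaging over $\pi$ shows that $\delta_g$ is a period. Therefore $T$ is equivariant, and Theorem 4.3(b) applies to it.

Finally, $g*\Pi-\Pi=-\pi_g\delta_g$ is a period, so we may replace $\Pi$ by its average over $G$. ∎

The permutation of heads in Theorem 4.3(b) matches the mirrored and exchanged attention maps observed by Shahverdi et al. (2026).

## 6. Conclusions, Limitations, and Future Work

For compact connected groups, exact equivariance of a smooth network can always be realized with invariant gates, whether or not the network is identifiable. For transformers, layerwise equivariance has polynomial cost for such groups, and for all groups on long contexts. For finite groups on short contexts, the cost can be exponential.

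Our results concern exact equivariance and do not address training. Unlike the theorem of Shahverdi et al. (2026), Theorem 4.3 changes the widths and may move units between layers. Normalization is covered by Theorem 4.1 only. Extending Theorem 4.3(b) to causal masks, and finding the smallest depth at which its conclusion fails for a given $n$, are left open here.

## A. Independence of Gates

Let $\mathcal E_0$ be the algebra of Nash functions on $\mathbb R^D$. Let $\mathcal E_{\ell+1}$ consist of the functions
$$
f=\varphi\big(x,\,e^{a_1},\dots,e^{a_p},\,\sigma_0(s_1),\dots,\sigma_0(s_q)\big),\tag{2}
$$
where $a_j,s_i\in\mathcal E_\ell$ and $\varphi$ is Nash on $\mathbb R^D\times\mathbb R_{>0}^p\times\mathbb R^q$. These are increasing algebras of analytic functions, stable under affine changes of $x$. Their union $\mathcal E$ contains all nodes of all smooth networks.

A list $(a_j;s_i)$ is *reduced* if the $a_j$ are $\mathbb Q$-linearly independent modulo constants, and the $s_i$ are non-constant and distinct up to sign. Finitely many expressions (2) can always be rewritten over a common reduced list, because $\sigma_0$ is even and monomials with rational exponents are Nash on $\mathbb R^p_{>0}$.

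**Lemma A.1.** *For a reduced list in $\mathcal E$, the functions $x_k$, $e^{a_j}$, $\sigma_0(s_i)$ are algebraically independent over $\mathbb R$. Consequently, $\varphi$ in (2) is determined by $f$ and the list.*

*Proof.* The second claim follows from the first, since the zero set of a non-zero Nash function lies in an algebraic hypersurface.

To prove the first, enlarge the list recursively by all arguments that occur in expressions (2) for its members. Add all $s_i^2$ to the $a_j$, and discard redundant new entries. Let $K=\mathbb R(x,e^{a_j},\sigma_0(s_i))$. Semialgebraic maps do not raise dimension, so all $a_j$ and $s_i$ are algebraic over $K$. The same then holds for
$$\Phi_i=\Phi(s_i)=\tfrac12+\sigma_0(s_i)/s_i\qquad\text{and}\qquad E_i=\Phi'(s_i).$$

Let $\mathbb K$ be the fraction field of the analytic functions on $\mathbb R^D$. In the module of Kähler differentials $\Omega_{\mathbb K/\mathbb R}$, put
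$$
\eta(a)=\frac{de^a}{e^a}-da,\qquad \theta_i=\eta(-s_i^2/2)=\frac{dE_i}{E_i}+s_i\,ds_i,\qquad \omega_i=d\Phi_i-E_i\,ds_i-\Phi_i\theta_i .
$$
The map $\eta$ is $\mathbb Q$-linear and kills constants. The forms $\eta(a_j)$ and $\omega_i$ lie in the $\mathbb K$-span of $dK$, whose dimension is the transcendence degree of $K$. They annihilate the derivations $\partial/\partial x_k$, to which the $dx_k$ are dual. So it suffices to show that they are $\mathbb K$-linearly independent.

For $\partial=\partial/\partial x_k$, the Lie derivative $u\,dv\mapsto\partial u\,dv+u\,d(\partial v)$ kills $\eta(a)$. It sends $\omega_i$ to
$$\partial s_i\,(dE_i+s_iE_i\,ds_i-E_i\theta_i)=0.$$
Applying these derivatives to a shortest $\mathbb K$-linear relation, normalized to have a coefficient $1$, shows that its coefficients are real. Thus, for any subfamily of our forms, independence over $\mathbb R$ implies independence over $\mathbb K$.

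We use Proposition 4 of Rosenlicht (1976): if $c_l\in\mathbb R$ are $\mathbb Q$-independent and $\sum c_l\,dy_l/y_l+dv=0$, then all $y_l$ are algebraic over $\mathbb R$. Expand the coefficients of a real relation among the $\eta(a_j)$ in a basis of the additive group they generate. The proposition then makes a non-trivial monomial in the $e^{a_j}$ constant, which is impossible. So the $\eta(a_j)$ are independent. Their real span $\mathcal H$ contains all $\theta_i$.

Now suppose that $\sum_{i\in S}c_i\omega_i=\xi\in\mathcal H$, with all $c_i\neq0$ real, $S$ minimal and $1\in S$. The forms in $\mathcal H$ are closed and $d\omega_i=-\omega_i\wedge\theta_i$. Differentiating the relation therefore gives
$$
\sum_{i\in S\setminus\{1\}}c_i\,\omega_i\wedge(\theta_i-\theta_1)+\xi\wedge\theta_1=0 .
$$
By minimality, these $\omega_i$ are independent modulo $\mathcal H$. Hence $\theta_i=\theta_1$ for all $i\in S$, and $\xi=c\theta_1$ with $c\in\mathbb R$.

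Write $s=s_1$. For $i\in S\setminus\{1\}$, it follows that $s_i^2-s^2$ is a non-zero constant. Thus $E_i=b_iE_1$ with $b_i$ real and $b_1=1$. For $y=(c+\sum c_i\Phi_i)/E_1$, the relation becomes
$$
dy=\Big(sy+\sum_{i\in S}c_ib_i\,\frac{s}{s_i}\Big)ds .
$$
So $y$ is algebraic over $\mathbb R(s)$. The normalized trace to $\mathbb R(s)$ commutes with $d/ds$ and kills $s/s_i$ for $i\ne1$. It produces a rational function $y_0$ with $y_0'=sy_0+c_1$. Comparing pole orders shows that $y_0$ is a polynomial, and comparing degrees gives $y_0=0$. Hence $c_1=0$, a contradiction. ∎

## B. Proofs for Connected Groups

*Proof of Theorem 4.1.* We define a linear map $R$ from $\mathcal E$ to the continuous functions. It is the identity on $\mathcal E_0$, and for $f$ as in (2) we put
$$
Rf=\varphi\big(x,\,e^{\langle Ra_j\rangle},\,\sigma_0(\langle Rs_i\rangle)\big).
$$
By induction, $a\mapsto\langle Ra\rangle$ is linear on $\mathcal E_\ell$ and fixes constants. It therefore respects the rewriting of two expressions over a common reduced list. By Lemma A.1, $R$ is well defined on $\mathcal E_{\ell+1}$. It is linear, extends the map on $\mathcal E_\ell$, and commutes with algebraic nodes. So it sends each node of a network to the corresponding node of the averaged network.

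Call $f$ *finite* if the functions $f\circ g$, $g\in G$, span a finite-dimensional space. The outputs of an equivariant network are finite, and so are invariant functions. We show by induction on $\ell$ that $Rf=f$ for every finite $f\in\mathcal E_\ell$. This is clear for $\ell=0$.

Consider pairs $(\Lambda,\Sigma)$, where $\Lambda\subset\mathcal E_\ell/\mathbb R$ is a finite-dimensional $\mathbb Q$-subspace and $\Sigma=-\Sigma\subset\mathcal E_\ell$ is a finite set of non-constant functions. Such a pair *supports* a function if that function has an expression (2) with $a_j\in\Lambda$ modulo constants and $s_i\in\Sigma$.

If two pairs support a function, then so does their intersection. Indeed, choose a basis of $\Lambda+\Lambda'$ that contains bases of $\Lambda$, $\Lambda'$ and $\Lambda\cap\Lambda'$. By Lemma A.1, the resulting $\varphi$ depends only on the variables common to both pairs.

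Now let $f\in\mathcal E_{\ell+1}$ be finite. Some pair supports all $f\circ g$, so there is a smallest such pair $(\Lambda,\Sigma)$. It is $G$-stable by uniqueness. Since $\Lambda$ is countable, for $a\in\Lambda$ and fixed $x$ the continuous function $g\mapsto a(g\cdot x)-a(0)$ takes countably many values. Since $G$ is connected, it is constant, so $a$ is invariant. Likewise, every $s\in\Sigma$ is invariant.

By induction, $\langle Ra\rangle=a$ and $\langle Rs\rangle=s$. Hence $Rf=f$. ∎

*Proof of Corollary 4.2.* A node $u$ of degree $\delta$ in the averaged network is a polynomial in $x$ of degree at most $\delta$ with invariant coefficients. Replace its value by the function $k\mapsto u(k\cdot x)$ on $G$, which lies in $\mathcal M_\delta$.

Algebraic nodes then act pointwise in $k$. A gate integrates its arguments over $G$ and returns a constant function. These operations commute with right translation. The output map $y\mapsto\int k^{-1}\cdot y(k)\,dk$ is equivariant, and by Theorem 4.1 it returns $\int k^{-1}\cdot F(k\cdot x)\,dk=F(x)$. ∎

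*Proof of Theorem 4.3(a).* Write $\sigma(t)=t/2+\sigma_0(t)$. Then all hidden coordinates have degree at most $1$. In the construction above, a hidden token becomes a function $y_i\in\mathcal M_1\otimes\mathbb R^{d_\ell}$, and a layer becomes
$$
y_i'(k)=\hat y_i(k)\big(W_S+\tfrac12W_1W_2\big)+\sum_{\nu,j}P^\nu_{ij}\,\hat y_j(k)W_V^\nu+\sigma_0\Big(\int\hat y_i(g)W_1\,dg\Big)W_2,
$$
where $P^\nu$ is the softmax of the matrix with entries $\int\hat y_i(g)W_A^\nu\hat y_j(g)^\top dg$.

Substituting $\sigma_0(t)=\sigma(t)-t/2$ puts this in the form (1), with the same numbers of heads and neurons. The layer is equivariant on any number of tokens. The input and output maps are absorbed into the first and last layers. ∎

## C. Independence of Attention Paths

Fix $n\ge4L+8$. A *feature* is a map $\mathbb R^{n\times d_0}\to\mathbb R^n$ with entries in $\mathcal E$ that commutes with token permutations. It is *global* if its entries coincide.

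Let $\mathcal F_0$ be spanned by $\mathbf 1$ and the columns of $X$. Reading $q\otimes\kappa$ as the matrix $q\kappa^\top$, define
$$
\mathcal P_{\ell+1}=\{\operatorname{smax}(a):a\in\mathcal F_\ell\otimes\mathcal F_\ell\},\qquad 
\mathcal F_{\ell+1}=\mathcal F_\ell+\operatorname{span}\{\sigma_0(s),\,Pv: s,v\in\mathcal F_\ell,\ P\in\mathcal P_{\ell+1}\}.
$$
The hidden coordinates of any transformer after $\ell$ layers lie in $\mathcal F_\ell$. Elements of $\mathcal P_\ell$ are regarded as functions of $X$. We call $P$ *pooling* if its rows coincide identically, and *mixing* otherwise.

The *words* of level $0$ are $\mathbf 1$ and the columns of $X$. The words of level $\ell+1$ are:

- the words of level $0$;
- one word $\sigma_0(s)$ for each pair $\pm s$ in $\mathcal F_\ell\setminus\mathbb R\mathbf 1$;
- the strings $Pw$, where $P\in\mathcal P_{\ell+1}$ and $w$ is a local word of level $\ell$.

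The *local* words are the columns of $X$, the $\sigma_0(s)$ with $s$ not global, and the $Pw$ with $P$ mixing. All other words are called *global*, and they define global features. Words of the first two kinds are *atoms*.

A word of level $\ell$ consists of at most $\ell$ attention matrices followed by an atom, and only the leftmost matrix can be pooling. Since attention fixes global features, the words of level $\ell$ span $\mathcal F_\ell$.

For a matrix $b$, put $\delta b=b_{13}-b_{14}$ and $\Delta b=b_{13}-b_{14}-b_{23}+b_{24}$.

**Proposition C.1.** *Let $\ell\le L$, and let $b=\sum c_{q,\kappa}\,q\otimes\kappa$ be a formal combination of words of level $\ell$, with all $\kappa$ local. If $\Delta b=0$, then all coefficients with $q$ local vanish. If $\delta b=0$, then all coefficients vanish.*

Taking $\kappa$ to be a column of $X$ shows that the words form a basis of $\mathcal F_\ell$. So $\mathcal F_\ell=N_\ell\oplus C_\ell$, where $N_\ell$ and $C_\ell$ are spanned by the local and global words, respectively. For $a,a'\in\mathcal F_\ell\otimes\mathcal F_\ell$, the proposition also gives:

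- **(i)** If $\Delta a=0$, then $a\in C_\ell\otimes\mathcal F_\ell+\mathcal F_\ell\otimes C_\ell$, so $\operatorname{smax}(a)$ is pooling.
- **(ii)** $\operatorname{smax}(a)=\operatorname{smax}(a')\iff\delta a=\delta a'\iff a-a'\in\mathcal F_\ell\otimes C_\ell$.

*Proof.* By induction on $\ell$, we may assume (i) and (ii) for the scores of all matrices in $\mathcal P_\ell$. For $\ell=0$ there are none.

By permutation symmetry, $\delta b=0$ implies $\Delta b=0$, and global $q$ do not contribute to $\Delta b$. It therefore suffices to refute a non-trivial identity of one of two kinds: $\Delta b=0$ with all $q$ local, or $\delta b=0$ with all $q$ global. Such an identity holds with any four distinct tokens in place of $1,2,3,4$.

**Step 1: decoupling.** Fix a score $a_P$ for each matrix $P$ that occurs. Let $\mathcal A$ be the affine hull of the tuples $(a_P(X))_P$. It is stable under simultaneous permutations of rows and columns.

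If features satisfy $s_i=\pm s'_j$ with $i\ne j$, then $s_i$ is invariant under the stabilizers of both $i$ and $j$. These generate $S_n$, so $s$ is global. If $s_i=\pm s'_i$, then $s=\pm s'$. Hence the entries of the local atoms and the values of the global atoms other than $\mathbf 1$ are distinct variables in Lemma A.1.

Affine combinations of point evaluations respect all affine relations among the scores. By Lemma A.1, the identity therefore remains true if we replace the scores by any point of $\mathcal A$ and, independently, give these variables arbitrary real values.

**Step 2: base points.** Partition the tokens into *blocks*: $\lfloor n/2\rfloor$ pairs and at most one singleton. Let $\mathcal A_0\subset\mathcal A$ be the affine subspace fixed by all swaps within pairs. At its points, each score has a constant value $a_P(I,J)$ on $I\times J$ for distinct blocks $I,J$. For $P\neq P'$ and distinct pairs $I,J,K$, we claim that
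$$
a_P(I,J)-a_P(I,K)\not\equiv a_{P'}(I,J)-a_{P'}(I,K)\quad\text{on }\mathcal A_0.\tag{3}
$$
Otherwise, put $a=a_P-a_{P'}$. Averaging the scores at $X$ over the swaps gives
$$\sum_{i\in I}\Big(\sum_{j\in J}a_{ij}-\sum_{j\in K}a_{ij}\Big)=0$$
for all $X$. By symmetry, this holds for any three disjoint two-element sets. Changing one element of $J$ gives $\sum_{i\in I}(a_{i3}-a_{i4})=0$ for every two-element set $I$ avoiding $3$ and $4$. So $\delta a=0$, contradicting (ii).

Let $\pi_P(I,J)$ be the total attention from a token of $I$ to the block $J$. This is an analytic function on $\mathcal A_0$. For distinct pairs $I,J$, we have $\pi_P(I,J)\not\equiv\pi_{P'}(I,J)$. Otherwise the same equality would hold for $(I,K)$ by symmetry, and taking ratios would contradict (3).

At the point given by $X=0$, all attention is uniform. So there is a non-empty open set $\mathcal U\subset\mathcal A_0$ on which, for all distinct pairs $I,J$, the numbers $\pi_P(I,J)$ are less than $1/2$ and differ for different $P$. Fix a base point in $\mathcal U$.

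**Step 3: sparse perturbations.** For a score $a$,
$$
a-(12)a-(34)a+(12)(34)a=\alpha\,(e_1-e_2)(e_3-e_4)^\top+\beta\,(e_3-e_4)(e_1-e_2)^\top,
$$
where $\alpha=\Delta a$ and $\beta$ is obtained from $\alpha$ by permuting tokens. Both vanish for pooling matrices. For mixing matrices they are non-zero analytic functions by (i), and we fix an $X$ at which none of them vanishes.

Transporting this pattern to any two pairs $I,J$ gives a direction in $\mathcal A$. Add it to the base point with a real coefficient $t_{IJ}=t_{JI}$. The resulting attention matrices preserve vectors that are constant on blocks. On such vectors, $P$ acts as the row normalization of
$$
E_P(I,J)=\pi_P(I,J)\cosh\big(\alpha_P^{IJ}t_{IJ}\big).
$$
Here $t_{IJ}=0$ unless $I,J$ are distinct pairs. The constant $\alpha_P^{IJ}$ is non-zero for mixing $P$ and zero for pooling $P$. From now on, vectors and matrices are indexed by blocks.

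**Step 4: extracting two paths.** Choose a term $q\otimes\kappa$ with non-zero coefficient and with the largest total number $k\le2L$ of mixing matrices. Let these be $P_1,\dots,P_p$ in $q$ and $P_{p+1},\dots,P_k$ in $\kappa$, from left to right.

Since $k+4\le\lfloor n/2\rfloor$, we can choose distinct pairs $I_1,\dots,I_k,T,T',O,O'$. Form the paths
$$
I_1\to\dots\to I_p\to T,\qquad I_{p+1}\to\dots\to I_k\to T'.
$$
Let $A$ and $B$ be their first vertices, so that $A=T$ if $p=0$ and $B=T'$ if $p=k$. Let $J_\mu$ be the successor of $I_\mu$. Take the four tokens in the identity from $A,O,B,O'$, in this order.

Keep only the parameters $t_\mu=t_{I_\mu J_\mu}$, $z_\mu=t_{I_\mu O}$ and $t_{OO'}$, and let $t_{OO'}\to\infty$. In the limit, rows $O$ and $O'$ of each mixing matrix are constant, and
$$
P=Q_P+\sum_{\mu=1}^k\frac{e_{I_\mu}m_{P,\mu}^\top}{\pi_P(I_\mu,O)\big(\rho_{P,\mu}+\cosh(\alpha_P^{I_\mu O}z_\mu)\big)},\qquad m_{P,\mu}=\sum_{J\ne O}E_P(I_\mu,J)(e_J-e_O).
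$$
The quantities $Q_P$, $m_{P,\mu}$ and $\rho_{P,\mu}$ do not depend on $z$. At $t=0$ we have $\rho_{P,\mu}=\pi_P(I_\mu,O)^{-1}-1$. So for small $t$, these numbers exceed $1$ and differ for different $P$.

Substitute this expression and apply $\partial_{z_1}\cdots\partial_{z_k}$. A surviving term uses every $\mu$. Since it has at most $k$ mixing factors, it uses each $\mu$ exactly once and contains no $Q_P$.

The derivatives of the functions $1/(\rho+\cosh\alpha z)$, with distinct $\rho>1$ and arbitrary $\alpha\ne0$, are linearly independent. Indeed, in a relation, a term with the largest $|\alpha|$ has a pole at $(\operatorname{arcosh}\rho+\pi i)/|\alpha|$ that no other term has. We may therefore retain only the terms in which the index $\mu$ comes from the matrix $P_\mu$, for every $\mu$. Their sum gives an identity that is multilinear in the vectors $m_{P_\mu,\mu}$.

Now apply $\partial_{t_1}^2\cdots\partial_{t_k}^2$ at $t=0$. Each of the $k$ vectors is a sum of functions of single variables, so each must be differentiated in exactly one variable. The first vector on each path depends only on its own $t_\mu$, and any other depends only on $t_{\mu-1}$ and $t_\mu$. Hence $m_{P_\mu,\mu}$ is differentiated in $t_\mu$, and it becomes a non-zero multiple of $e_{J_\mu}-e_O$.

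We have shown that the identity survives the following operation. Keep the terms with $k$ mixing factors. Replace those factors by the matrices
$$
D_\mu=e_{I_\mu}(e_{J_\mu}-e_O)^\top,\qquad\mu=1,\dots,k,
$$
summing over all bijective assignments in which each $D_\mu$ replaces an occurrence of $P_\mu$.

**Step 5: reading off the coefficients.** Let all local atoms vanish outside $T$ and $T'$. Note that $D_\mu D_{\mu'}=0$ unless $J_\mu=I_{\mu'}$.

After the replacement, local words vanish at $O$ and $O'$. The right-hand word of a term can be non-zero at $B$ only if it has become $D_{p+1}\cdots D_ku'$ for an atom $u'$, and its value is then $u'_{T'}$. The left-hand word contains the remaining factors, necessarily in the order $D_1\cdots D_p$. So only terms with the same two sequences of mixing matrices as $q\otimes\kappa$ remain.

If the left-hand words are local, the identity reads $\sum_{u,u'}c_{u,u'}u_Tu'_{T'}=0$ in independent variables. This contradicts the choice of $q\otimes\kappa$.

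Suppose instead that they are global. For a pooling matrix $P$, write $\pi_P(J)$ for its attention to $J$. A left-hand word starting with $P$ contributes $\pi_P(A)u_T$, plus $\pi_P(T')u_{T'}$ if $p=0$. For $p=0$ there may also be global atoms $\gamma$. Their coefficients vanish, as the monomials $\gamma u'_{T'}$ show. The monomials $u_Tu'_{T'}$ then give a non-trivial relation
$$\sum_Pc_P\,\pi_P(A)=0$$
among pooling matrices. It holds at every base point in $\mathcal U$, and hence on all of $\mathcal A_0$.

By (3), there is a point of $\mathcal A_0$ at which the numbers $\gamma_P=a_P(B,A)-a_P(B,O)$ are distinct. Subtract from this point its image under the exchange of $A$ and $O$. Moving in the resulting direction from the uniform point gives
$$
\sum_Pc_P\,y(\gamma_P\tau)=0\quad\text{for all }\tau,\qquad y(\tau)=\frac{2e^\tau}{n-4+4\cosh\tau}.
$$
The even and odd parts of $y$ are bounded and non-constant, so neither is a polynomial. Hence $\sum_Pc_P\gamma_P^j=0$ for infinitely many even and infinitely many odd $j$. Considering the largest $|\gamma_P|$ repeatedly gives $c_P=0$ whenever $\gamma_P\neq0$. The at most one remaining coefficient then vanishes too, a contradiction. ∎

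## D. Proof for Arbitrary Groups

*Proof of Theorem 4.3(b).* By Proposition C.1, for $1\le\ell\le L$,
$$
\mathcal F_\ell=\mathcal F_0\oplus\bigoplus_{\pm s\in\mathcal F_{\ell-1}\setminus\mathbb R\mathbf 1}\mathbb R\sigma_0(s)\oplus\bigoplus_{P\in\mathcal P_\ell}PN_{\ell-1},\tag{4}
$$
and each $P$ is injective on $N_{\ell-1}$. By (ii), each $P\in\mathcal P_\ell$ has a unique score $a_P\in\mathcal F_{\ell-1}\otimes N_{\ell-1}$, and this score does not depend on $\ell$.

Composition with $g\in G$ preserves $\mathcal F_\ell$, $\mathcal P_\ell$ and the property of being mixing. It sends a local atom to a local atom or into $\mathcal F_0$, so it preserves $N_\ell\oplus\mathbb R\mathbf 1$. It therefore permutes the summands of (4) modulo $\mathbb R\mathbf 1$, and
$$
a_P\circ g-a_{P\circ g}\in\mathcal F_{\ell-1}\otimes\mathbf 1.\tag{5}
$$

**A canonical latent space.** Call a finite-dimensional space $V\subset\mathcal F_L$ *closed* if
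$$
V=\mathcal F_0\oplus\bigoplus_{\pm s\in\Sigma}\mathbb R\sigma_0(s)\oplus\bigoplus_{P\in\mathcal Q}PU_P,
$$
where $\Sigma\subset V$, $0\ne U_P\subset V\cap N_{L-1}$, and $a_P\in V\otimes V$ for all $P\in\mathcal Q$. By (4), intersections of closed spaces are closed. By the preceding paragraph, $V\circ g$ is closed whenever $V$ is. A closed space also contains the local and global parts of each of its elements.

The given transformer produces a closed space as follows. Start from $\mathcal F_0$ and go through the layers. For each neuron with non-constant pre-activation $s$, add $\sigma_0(s)$. For each head $P$, add $Pv$ for the local parts $v$ of its value features. Inductively, the space stays closed and contains all hidden coordinates computed so far. Its final dimension is at most $1+d_0+m+r$.

Hence there is a smallest closed space $V$ containing the columns of $F$. It satisfies the same dimension bound, and its sets $\Sigma$ and $\mathcal Q$ come from neurons and heads of $F$. By equivariance, the span of $\mathbf 1$ and the columns of $F$ is $G$-stable. So $V$ is $G$-stable by minimality, and $G$ permutes $\Sigma$ and $\mathcal Q$.

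**The layers.** Put $V_\ell=V\cap\mathcal F_\ell$. Take as the $\ell$-th token space the affine space
$$\{\lambda\in V_\ell^*:\lambda(\mathbf 1)=1\},\qquad\text{with action}\quad(g\cdot\lambda)(u)=\lambda(u\circ g).$$
For $\ell=0$, this is $\mathbb R^{d_0}$ with the given action.

By (4), $V_\ell$ is the direct sum of $\mathcal F_0$, the lines $\mathbb R\sigma_0(s)$ with $s\in\Sigma\cap V_{\ell-1}$, and the spaces $P(U_P\cap V_{\ell-1})$ with $P\in\mathcal Q\cap\mathcal P_\ell$. For such $P$ we have $a_P\in V_{\ell-1}\otimes V_{\ell-1}$. Define the $\ell$-th layer $(\lambda_i)\mapsto(\lambda_i')$ on these summands by
$$
\begin{aligned}
\lambda'_i(u)&=\lambda_i(u)&&\text{for }u\in\mathcal F_0\text{ or }u=\sigma_0(s)\in V_{\ell-1},\\
\lambda_i'(\sigma_0(s))&=\sigma_0(\lambda_i(s))&&\text{for }\sigma_0(s)\notin V_{\ell-1},\\
\lambda_i'(Pv)&=\textstyle\sum_j\operatorname{smax}_j\big((\lambda_i\otimes\lambda_j)(a_P)\big)\,\lambda_j(v).
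\end{aligned}
$$
This layer has the form (1) with at most $h$ heads. Each neuron is computed in only one layer.

To check equivariance, we must show that replacing all $\lambda_j$ by $g\cdot\lambda_j$ changes $\lambda_i'(u)$ to $\lambda_i'(u\circ g)$. For the first two lines this is immediate, since $V_{\ell-1}$ is $G$-stable. For the third, write $v\circ g=v'+c\mathbf 1$ with $v'\in N_{\ell-1}$. Then $(Pv)\circ g=(P\circ g)v'+c\mathbf 1$. By (5), the two score matrices differ by constants along rows, so the claim follows. This argument works for any number of tokens.

By induction, on input $X$ the $i$-th token after $\ell$ layers is the functional $u\mapsto u(X)_i$. Finally, evaluating a token on the columns of $F$ is an equivariant affine readout that returns $F(X)$. We absorb it into the last layer. ∎

## E. Proof of the Lower Bound

*Proof of Theorem 4.4.*

**The function.** By Formanek (1972), there is a non-commutative polynomial $c(Y_1,\dots,Y_e)$ whose values on real $(n-1)\times(n-1)$ matrices are scalar and not all equal. Take $2e$ input columns $y^\nu,z^\nu$ and put $P_\nu=\operatorname{smax}(y^\nu z^{\nu\top})$. These matrices act on $\mathbb R^n/\mathbb R\mathbf 1$, where $c(P_1,\dots,P_e)$ is a scalar function $\zeta$.

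The exponents $y_i^\nu(z^\nu_j-z^\nu_n)$ with $j<n$ are linearly independent modulo constants. If $\zeta$ were constant, Lemma A.1 would make $c$ constant on the quotient maps of all tuples of positive stochastic matrices. These form an open set, so $\zeta$ is not constant.

Take $2M$ disjoint copies of these columns, indexed by $(\mu,\pm)$, and one further column $x$. Define
$$
F=\prod_{\mu=1}^M(\zeta_{\mu,+}-\zeta_{\mu,-})\cdot\Big(x-\tfrac1n\mathbf 1\mathbf 1^\top x\Big).
$$
To compute $F$, carry the inputs along and apply the $M$ operators $c(P_{\mu,+})-c(P_{\mu,-})$ to $x$ in turn. Then subtract the mean with a uniform head. Each operator needs a number of layers, heads and additional coordinates that depends only on $n$.

Let $A=(\mathbb Z/2)^M$ act by the swaps $(\mu,+)\leftrightarrow(\mu,-)$, and let $A_0$ be the subgroup of even products of swaps. Then $F$ is invariant under $G=A_0\rtimes S_M$.

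**Orders.** Every function $f$ of $X$ decomposes as $\sum_{S\subset[M]}f_S$ according to the characters of $A$. Call $\max\{|S|:f_S\ne0\}$ its *order*. Orders are subadditive under products, and $F\neq0$ has order $M$.

Let a layerwise equivariant transformer compute $F$, and let $w\geq1$ bound its hidden widths and its numbers of heads and neurons per layer. Put $k=\lfloor M/8\rfloor\ge2$, and suppose that $8w^2<8^k$. Then
$$
\binom Mj>8w^2\qquad\text{for }k\le j\le M-k.\tag{6}
$$

In each layer, merge heads whose scores differ by terms independent of the key, and merge neurons whose pre-activations agree up to sign. Move affine terms into $W_S$, and delete units that no longer contribute. The remaining units are the non-zero components of the layer in (4), applied with depth one and twelve tokens. So $G$ permutes their pre-activations up to sign, and their scores modulo terms independent of the key. These are statements about affine and bi-affine forms, so they hold on any number of tokens.

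We show by induction that all coordinates of every layer have order less than $k$. The inputs have order at most $1$. Let $y$ be a pre-activation of the next layer, or one of its normalized score matrices $(a_{ij}-a_{i1})$, viewed as a function of $X$. It has order less than $2k$, and its $G$-orbit has at most $2w$ elements.

Let $\mathcal C\subset\mathbb F_2^M$ be spanned by the sets $S$ with $y_S\ne0$. The $A$-orbit of $y$ has $|\mathcal C|$ elements, so $|\mathcal C|\le4w$. Moreover, $\mathcal C$ has at most $2w$ translates under $S_M$. Hence $\binom M{|S|}\le8w^2$ for all $S\in\mathcal C$.

By (6), every $S\in\mathcal C$ with $|S|<2k$ has $|S|<k$. Adding generators one at a time shows that all elements of $\mathcal C$ have size less than $k$. Their average size is half the size of their union, so the union has fewer than $2k$ elements. Any function of $y$ is invariant under the swaps outside this union, and so has order less than $2k$.

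It follows that the coordinates of the next layer have order less than $3k<M/2$. Together with $\mathbf 1$, they span a $G$-stable space of dimension at most $w+1$. Characters with $|S|<M/2$ remain distinct on $A_0$. So this space contains each component $f_S$ of its elements, along with all $S_M$-translates of $f_S$. Thus $f_S\ne0$ implies $\binom M{|S|}\le w+1$, and (6) gives $|S|<k$. This completes the induction.

The output $F$ has order $M$, a contradiction. Therefore $w\ge8^{(k-1)/2}\ge2^{M/6-3}$. ∎
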